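# Delay-Adaptive Multi-Agent Stochastic Approximation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit `DASA`, an algorithm in which $N$ agents solve a stochastic approximation (SA) problem by sending delayed, Markov-sampled operators to a server. Its published guarantee combines an $N$-fold speedup with a rate governed by the average delay. We show that this guarantee is false as stated: the server's acceptance test is correlated with the observations, and `DASA` can diverge when the delay is one. We then prove the stated bound, with explicit constants, in two settings. The first is `DASA` with its distance test replaced by a time-stamp test, under the original assumptions. The second is `DASA` itself, under two hypotheses that the original proof uses implicitly. One argument, consisting of two short lemmas, covers both.

## I. Introduction

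The purpose of distributing SA over $N$ agents is to reduce the error by a factor of $N$. Finite-time rates under Markovian sampling were established for one agent in [2], [3], and a linear speedup in [4]. With bounded delays, the speedup was obtained in [7], at a rate that depends on the maximum delay. To replace the maximum by the average, Cohen et al. [5] proposed rejecting gradients computed far from the current iterate. This idea was carried to single-agent SA in [6], and to multi-agent SA, under the name `DASA`, by Dal Fabbro, Adibi, Poor, Kulkarni, Mitra and Pappas [1].

The only analysis of `DASA` that we know of is the five-lemma argument in [1]. The closest simplification is Mitra's inductive proof [8], which treats one agent without delays.

**Contributions:** Theorem 1 of [1] cannot be proved as printed. We give counterexamples for every $N$ (Proposition 1), and then a short proof of a corrected statement (Theorem 1). The corrected statement keeps the form of the step-size condition and the dependence on every parameter.

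The proof compares all agents' operators with a single past iterate, and controls the distance to that iterate by one self-bounding inequality. This replaces Lemmas 2–5 of [1]. It needs neither a preliminary boundedness induction as in [8] nor a delayed-recursion lemma as in [7].

Several ingredients are borrowed. Conditioning one mixing time in the past comes from [2], [3]. The variance estimate at the solution and the choice of past iterate appear in [1], where that iterate is used only in one factor of one term. Counting updates through the gaps between them follows [5], [1]. Filtering by time stamps is used for i.i.d. optimization in [9], [10]. Bias from penalizing stale gradients is discussed in [11] for data-dependent delays, whereas the delays in our counterexamples are deterministic.

## II. Problem Setting and `DASA`

We seek a root $\theta^*\in\mathbb R^m$ of $\bar g(\theta)=\mathbb E_{o\sim\pi}[g(\theta,o)]$, where $\pi$ is the stationary law of the observations.

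**Distributed Asynchronous SA.** Agent $i$ observes a process $\{o_{i,k}\}$. At iteration $k$ the server holds the operators $g(\theta_{t_{i,k}},o_{i,t_{i,k}})$, where $t_{i,k}=k-\tau_{i,k}$. The delays $\tau_{i,k}\in\{0,\dots,k\}$ are arbitrary but fixed. (Random delays independent of the observations are handled by conditioning on them.)

The server chooses $\mathcal X_k\in\{0,1\}$ and a set of agents $\mathcal I_k$. Starting from a fixed $\theta_0$, it sets

$$
\theta_{k+1}=\theta_k+\alpha v_k,\qquad
v_k=\begin{cases}\dfrac1{|\mathcal I_k|}\displaystyle\sum_{i\in\mathcal I_k}g(\theta_{t_{i,k}},o_{i,t_{i,k}})&\text{if }\mathcal X_k=1,\\ 0&\text{otherwise.}\end{cases}
\tag{1}
$$

We call $k$ an *update* if $\mathcal X_k=1$, and we call the sequence $(\mathcal X_k,\mathcal I_k)$ the *schedule*. Let $M=\lceil N/2\rceil$.

**`DASA`:** Let $\rho_k$ be the $M$-th smallest of the distances $\|\theta_{t_{i,k}}-\theta_k\|$. The set $\mathcal I_k$ consists of the agents at distance at most $\rho_k$, and

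$$
\mathcal X_k=1\iff \rho_k\le\epsilon\triangleq\max\{\alpha^{3/2},\alpha/\sqrt M\}.
\tag{2}
$$

Ties may all be kept, or broken by agent index so that $|\mathcal I_k|=M$. Our results hold under either convention.

**Time-stamp `DASA`:** Call agent $i$ *fresh* at $k$ if none of the iterations $t_{i,k},\dots,k-1$ is an update. A fresh agent has $\theta_{t_{i,k}}=\theta_k$. The time-stamp rule takes $\mathcal I_k$ to be the set of fresh agents, and updates exactly when $|\mathcal I_k|\ge M$.

**Remark 1.** The time-stamp schedule is a function of the delays alone. The schedule of `DASA` also depends on the observations, through the iterates in (2).

## III. Convergence Analysis

We work under the assumptions of [1].

**Assumption 1.** There are $\theta^*$ with $\bar g(\theta^*)=0$ and $\mu>0$ such that, for all $\theta$,

$$
\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2.
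\tag{3}
$$

**Assumption 2.** For all $\theta,\theta'$ and $o$,

$$
\|g(\theta,o)-g(\theta',o)\|\le L\|\theta-\theta'\|,\qquad \|g(\theta,o)\|\le L(\|\theta\|+\sigma).
\tag{4}
$$

**Assumption 3.** The agents' observation processes are mutually independent, irreducible and aperiodic Markov chains.

**Definition 1.** The mixing time is an integer $\tau_{mix}\ge1$ such that, for all $\theta$, all $i$, all $t\ge s+\tau_{mix}$ and every value of $o_{i,s}$,

$$
\big\|\mathbb E[g(\theta,o_{i,t})\mid o_{i,s}]-\bar g(\theta)\big\|\le\alpha^2(\|\theta\|+\sigma).
\tag{5}
$$

As in [1], we take $\mu\le1\le L$ and $\sigma\ge\max\{1,\|\theta^*\|,\|\theta_0\|\}$, and write

$$
\delta_k=\|\theta_k-\theta^*\|,\qquad \tau_{avg}=\frac1{NT}\sum_{k=1}^T\sum_{i=1}^N\tau_{i,k}.
$$

Theorem 1 of [1] asserts the following for some universal constant $C_1\ge1$. If $\alpha\le\mu/(C_1L^2\tau_{mix})$ and $\mathcal X_T=1$, then `DASA` satisfies

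$$
\mathbb E[\delta_T^2]\le O(\sigma^2)\exp\!\Big(\frac{-\alpha\mu T}{8(\tau_{avg}+1)}\Big)+O\Big(\frac{\sigma^2L^2\alpha\tau_{mix}}{\mu}\Big)\Big(\frac1N+\alpha\Big).
\tag{6}
$$

**Proposition 1.** *Assumptions 1–3 do not imply (6), even when all delays are at most one.*

*(a) There is an instance with $N=1$ on which `DASA` has $\mathbb E[\delta_T^2]\to\infty$ for every $\alpha\in(0,1]$.*

*(b) For every $N$ there is an instance with i.i.d. observations on which, for every $\alpha\in(0,1/M]$, `DASA` has $\mathcal X_T=1$ at all even $T$ and $\liminf_{T\text{ even}}\mathbb E[\delta_T^2]\ge1/4$.*

The proposition is proved in Section V. Our main result is the following corrected statement.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\alpha\le\mu/(64L^2\tau_{mix})$. Consider either of the following:*

*(i) time-stamp `DASA`, with the chains started at iteration $0$ from arbitrary initial laws;*

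*(ii) `DASA`, provided that its schedule is independent of the observations and that the chains are started at iteration $-\tau_{mix}$. The latter condition includes stationary chains.*

*Then, for every $T\ge1$,*

$$
\mathbb E[\delta_T^2]\le5\sigma^2\exp\!\Big(\frac{-\alpha\mu T}{4\tau_{avg}+1}\Big)+\frac{1000\,\sigma^2L^2\alpha\tau_{mix}}{\mu}\Big(\frac1N+\alpha\Big).
\tag{7}
$$

**Main Takeaways:** Bound (7) implies (6), and it does not require $\mathcal X_T=1$.

*Relation to the original proof.* Both hypotheses of (ii) are used in [1]. Lemmas 2 and 5 there take expectations as though $\mathcal I_k$ and $\mathcal X_k$ were not random. They also apply (5) from time $t_{i,k}-\tau_{mix}$, even when that time is negative. Part (ii) is therefore the original theorem with these conventions made explicit. The independence hypothesis is restrictive, but Proposition 1(b) shows that it cannot simply be deleted.

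*Average delay and linear speedup.* Part (i) recovers the intended guarantee for every delay sequence, with no added hypothesis. In particular, suppose that $\alpha=(4\tau_{avg}+1)\log(NT)/(\mu T)$ meets the step-size condition and is at most $1/N$. Then

$$
\mathbb E[\delta_T^2]=O\Big(\frac{\sigma^2L^2\tau_{mix}(\tau_{avg}+1)\log(NT)}{\mu^2NT}\Big).
$$

## IV. Proof of Theorem 1

Write $\tau=\tau_{mix}$ and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. This is a norm, and it is finite on every iterate by (4). Define

$$
x_k=\theta_k-\theta^*,\quad r_k=\|x_k\|_{\rm rms},\quad \nu=\sigma\sqrt{1/N+\alpha},\quad R_k=r_k+4\nu,\quad \beta=\alpha\tau L.
$$

The step-size condition and the definition of $\epsilon$ give

$$
\alpha\le\beta\le\tfrac1{64},\qquad \alpha\sigma\le\nu,\qquad \epsilon\le2\alpha\nu\le\min\{\nu,\ \beta R_k/2\}.
\tag{8}
$$

**Outline of the Analysis:** In case (ii) we condition on the schedule up to time $T$, which leaves the law of the chains unchanged. Both cases then have the following properties.

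- **(P1)** The schedule is deterministic.
- **(P2)** At an update $k$, we have $|\mathcal I_k|\ge N/2$, and $\|\theta_{t_{i,k}}-\theta_k\|\le\epsilon$ for all $i\in\mathcal I_k$.
- **(P3)** Every iteration with at least $M$ fresh agents is an update.

For `DASA`, (P3) holds because $M$ fresh agents force $\rho_k=0$. Lemma 1 uses (P3) to count the updates. Lemma 2 uses (P1) and (P2) to show that an update contracts the error.

**Auxiliary Lemmas.**

**Lemma 1.** *The number $U$ of updates in $\{0,\dots,T-1\}$ is at least $T/(4\tau_{avg}+1)$.*

*Proof.* All agents are fresh at iteration $0$, so it is an update. Split $\{0,\dots,T-1\}$ into $U$ intervals, each beginning with an update, of lengths $\ell_1,\dots,\ell_U$.

Consider an interval of length $\ell$ that begins at $u$, and let $1\le j<\ell$. By (P3), more than $N/2$ agents are not fresh at $u+j$. Their time stamps are at most $u$, so their delays are at least $j$. Summing and applying Cauchy–Schwarz,

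$$
4T\tau_{avg}\ge\sum_{n=1}^U\ell_n(\ell_n-1)\ge\frac{T^2}{U}-T.\qquad\blacksquare
$$

Call an update *mixed* if every observation it uses was drawn at least $\tau$ steps after the chains were started. For $l<0$, set $\theta_l=\theta_0$ and $v_l=0$.

**Lemma 2.** *Let $k$ be an update, let $t=\min_{i\in\mathcal I_k}t_{i,k}$, and let $s=t-\tau$. If $k$ and all updates in $[s,t)$ are mixed, then*

$$
r_{k+1}^2\le(1-\alpha\mu)\,r_k^2+1000\,\alpha^2\tau L^2\nu^2.
\tag{9}
$$

*Proof.* For an update $l$, define the $L$-Lipschitz random map

$$
G_l(\theta)=\frac1{|\mathcal I_l|}\sum_{i\in\mathcal I_l}g(\theta,o_{i,t_{i,l}}).
$$

By (P2), $\|v_l-G_l(\theta_l)\|\le L\epsilon$.

*Step 1: the size of a step.* Let $l$ be a mixed update. By (P1) and (P2), $G_l(\theta^*)$ is an average of at least $N/2$ independent vectors. Each has norm at most $2L\sigma$ by (4), and its mean has norm at most $2\alpha^2\sigma$ by (5). Hence

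$$
\|G_l(\theta^*)\|_{\rm rms}^2\le\frac{8L^2\sigma^2}N+4\alpha^4\sigma^2\le9L^2\nu^2,
$$

and therefore

$$
\|v_l\|_{\rm rms}\le L\epsilon+Lr_l+3L\nu\le LR_l.
\tag{10}
$$

The bound (10) also holds when $l$ is not an update, since then $v_l=0$.

*Step 2: the drift.* Put $R=R_k$ and $d=\max_{s\le l\le t}\|\theta_l-\theta_k\|_{\rm rms}$. For $s\le l\le t$ we have $|r_l-r_k|\le d$, so $R_l\le R+d$. Each such $\theta_l$ is at most $\tau$ steps from $\theta_t$, and $\theta_t$ is within $\epsilon$ of $\theta_k$. Thus (10) gives

$$
d\le\epsilon+\beta(R+d).
$$

Solving for $d$ and using (8),

$$
d\le2\beta R,\qquad r_s\le R_s\le2R,\qquad r_s^2\ge r_k^2-2r_kd\ge r_k^2-4\beta R^2.
\tag{11}
$$

*Step 3: the contraction.* We use the identity

$$
\langle x_k,v_k\rangle=\langle x_s,G_k(\theta_s)\rangle+\langle x_s,v_k-G_k(\theta_s)\rangle+\langle\theta_k-\theta_s,v_k\rangle.
\tag{12}
$$

For the first term, condition on all observations up to time $s$. These determine $\theta_s$. By independence and the Markov property, they affect the future of chain $i$ only through $o_{i,s}$. Since $\mathcal I_k$ is deterministic and $t_{i,k}\ge s+\tau$ for all $i\in\mathcal I_k$, (5) applies to every summand of $G_k(\theta_s)$. Using (3), and then (8) and (11),

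$$
\begin{aligned}
\mathbb E\langle x_s,G_k(\theta_s)\rangle&\le-\mu r_s^2+\alpha^2r_s(r_s+2\sigma)\\
&\le-\mu r_s^2+\alpha R_s^2\ \le\ -\mu r_k^2+8\beta R^2.
\end{aligned}
$$

By Cauchy–Schwarz, the other two terms of (12) have expectations at most

$$
r_sL(\epsilon+d)\le5\beta LR^2\qquad\text{and}\qquad dLR\le2\beta LR^2.
$$

Hence $\mathbb E\langle x_k,v_k\rangle\le-\mu r_k^2+15\beta LR^2$. Expanding $\|x_k+\alpha v_k\|^2$ and using (10),

$$
r_{k+1}^2\le(1-2\alpha\mu)r_k^2+31\alpha^2\tau L^2R^2.
$$

Since $R^2\le2r_k^2+32\nu^2$ and $62\alpha\tau L^2\le\mu$, this proves (9). $\blacksquare$

**Conclusion of the proof.** The error does not change between updates. So $n$ successive updates satisfying (9) take a mean-square error $r^2$ to at most

$$
e^{-\alpha\mu n}r^2+B,\qquad B\triangleq1000\,\alpha\tau L^2\nu^2/\mu.
$$

In case (ii) every update is mixed, and $r_0\le2\sigma$. Hence $r_T^2\le4\sigma^2e^{-\alpha\mu U}+B$.

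In case (i), number the updates $0,1,2,\dots$. The time stamps used by update $n$ come after all $n$ earlier updates, so they are at least $n$. Update $n$ is therefore mixed once $n\ge\tau$. Its window $[s,t)$ can contain only the updates numbered $n-\tau,\dots,n-1$. Thus Lemma 2 applies to every update with $n\ge2\tau$.

At each of the first $2\tau$ updates, (4) gives $\|v_k\|\le L(\delta_k+2\sigma)$, so $\delta_k+2\sigma$ grows by a factor of at most $1+\alpha L$. Since $e^{2\beta}\le1.04$, throughout these updates we have $\delta_k\le4\sigma e^{2\beta}-2\sigma\le2.16\,\sigma$. Whether or not $U\ge2\tau$, it follows that

$$
r_T^2\le(2.16\,\sigma)^2e^{-\alpha\mu(U-2\tau)}+B\le5\sigma^2e^{-\alpha\mu U}+B,
$$

where we used $\alpha\mu\tau\le\beta$.

In both cases, Lemma 1 now gives (7). $\blacksquare$

## V. Counterexamples

We now prove Proposition 1. Both examples are scalar, with $\theta_0=\theta^*=0$ and $L=1$.

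**(a) Divergence under a constant delay.** Let $N=1$, so that $\epsilon=\alpha$, and let the delay be one at every $k\ge1$. The chain has states $a,b,c$ and starts at $a$. From $a$ it moves to $a$ or $b$ with probability $1/2$ each. From $b$ it moves to $c$, and from $c$ to $a$. It is irreducible and aperiodic, with $\pi=(\frac12,\frac14,\frac14)$. Let

$$
g(\theta,a)=0,\qquad g(\theta,b)=2,\qquad g(\theta,c)=-2-\theta.
$$

Then $\bar g(\theta)=-\theta/4$, and Assumptions 1–3 hold with $\mu=1/4$ and $\sigma=2$. Since $\tau_{mix}=O(\log(1/\alpha))$, every sufficiently small $\alpha$ meets the step-size condition of (6).

We claim that $v_k=2\cdot\mathbf 1\{o_{k-1}=b\}$ for all $k\ge1$. Since $o_0=a$, we have $v_0=v_1=0$. For $k\ge2$, the test (2) and the induction hypothesis give

$$
\mathcal X_k=0\iff|v_{k-1}|>1\iff o_{k-2}=b\iff o_{k-1}=c.
$$

The server thus rejects exactly the observations equal to $c$, which proves the claim.

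It follows that $\theta_T$ is $2\alpha$ times the number of visits to $b$ up to time $T-2$. Therefore $\mathbb E[\theta_T]/T\to\alpha/2$, and $\mathbb E[\delta_T^2]\to\infty$, while the right side of (6) is bounded in $T$. The condition $\mathcal X_T=1$ does not help: setting the delay at iteration $T$ to zero enforces it without changing $\theta_T$.

**(b) An error floor for every $N$.** Let $p=1/(4N)$ and $h=1/(2\sqrt M)$. For $\alpha\le1/M$ we have $\epsilon=2\alpha h$. Let all observations be independent Bernoulli$(p)$ variables, and let

$$
g(\theta,0)=h,\qquad g(\theta,1)=-\theta-(4N-1)h.
$$

Then $\bar g(\theta)=-p\theta$, and the assumptions hold with $\mu=p$, $\sigma=2N$ and $\tau_{mix}=1$. Give every agent delay zero at even iterations and delay one at odd iterations. All agents are always tied, so $\mathcal I_k$ is a fixed set.

Every even $k$ is an update, with $\mathbb E[v_k]=-p\,\mathbb E[\theta_k]$. At $k+1$ the server holds the same operators, so

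$$
v_{k+1}=v_k\,\mathbf 1\{|v_k|\le2h\}\ge-2h.
$$

With probability at least $1-Np=3/4$, all observations at time $k$ equal $0$, and then $v_{k+1}=h$. Hence $\mathbb E[v_{k+1}]\ge\frac34h-\frac14(2h)=h/4$, and

$$
\mathbb E[\theta_{k+2}]\ge(1-\alpha p)\,\mathbb E[\theta_k]+\alpha h/4.
$$

Along even $T$ this gives $\liminf\mathbb E[\theta_T]\ge h/(4p)=Nh\ge1/2$, so $\liminf\mathbb E[\delta_T^2]\ge1/4$.

On the other hand, $\tau_{avg}=1/2$ for even $T$. As $T\to\infty$, the right side of (6) therefore tends to $O(N^2\alpha)$, which is below $1/4$ for small $\alpha$. $\blacksquare$

## VI. Conclusion and Future Work

The distance test in `DASA` controls staleness, but it also selects observations, and this selection can prevent convergence. When the schedule is independent of the observations, the average-delay bound with linear speedup follows from one counting argument and one contraction estimate. Time stamps provide such a schedule for every delay sequence. We leave open which conditions weaker than independence make the distance test safe.

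## References

[1] N. Dal Fabbro, A. Adibi, H. V. Poor, S. R. Kulkarni, A. Mitra, and G. J. Pappas, "DASA: Delay-adaptive multi-agent stochastic approximation," arXiv:2403.17247, 2024.

[2] J. Bhandari, D. Russo, and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," in *Conference on Learning Theory*, 2018.

[3] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," in *Conference on Learning Theory*, 2019.

[4] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," in *International Conference on Machine Learning*, 2022.

[5] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," in *Advances in Neural Information Processing Systems*, 2021.

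[6] A. Adibi, N. Dal Fabbro, L. Schenato, S. Kulkarni, H. V. Poor, G. J. Pappas, H. Hassani, and A. Mitra, "Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling," in *International Conference on Artificial Intelligence and Statistics*, 2024.

[7] N. Dal Fabbro, A. Adibi, A. Mitra, and G. J. Pappas, "Finite-time analysis of asynchronous multi-agent TD learning," arXiv:2407.20441, 2024.

[8] A. Mitra, "A simple finite-time analysis of TD learning with linear function approximation," arXiv:2403.02476, 2024.

[9] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[10] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503, 2024.

[11] T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy, "Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum," arXiv:2605.02043, 2026.
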